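\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Strong Faithfulness in Chain Graphs: The Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every Lauritzen-Wermuth-Frydenberg chain graph has a faithful regular Gaussian distribution. We study how strong the dependencies in such a distribution can be. We construct graphs with $N$ nodes for which every Gaussian distribution in the model gives some non-separated pair a partial correlation of size $N^{-\Omega(N/\log\log N)}$. Conversely, every chain graph has a distribution in which all such partial correlations have size at least $N^{-O(N)}$. The latter bound is optimal if and only if there are Ruzsa-Szemer\'edi graphs with polynomially many induced matchings of linear size. For large undirected graphs of maximum degree $\Delta$, the optimal bound is $\Delta^{-N/4}e^{\pm O(N)}$. The superexponential decay does not occur for binary distributions on undirected graphs.
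\end{abstract}

\section{Introduction}

We consider chain graphs with the Lauritzen-Wermuth-Frydenberg Markov property. \citet{Pena2010} proved that faithfulness to a chain graph $G$ holds for almost every regular Gaussian distribution in the model of $G$. That is, the partial correlation $\rho_{ij\cdot Z}$ is typically non-zero whenever $Z$ does not separate $i$ from $j$. We ask how far ``non-zero'' can be improved. Let $\lambda(G)$ be the supremum of the numbers $\lambda$ such that, for some distribution in the model, all these partial correlations are at least $\lambda$ in absolute value. We prove that
\begin{equation}\label{eq:main}
N^{-CN}\;\le\;\min_{G\text{ with }N\text{ nodes}}\lambda(G)\;\le\;N^{-cN/\log\log N}
\end{equation}
for large $N$, where $c,C>0$ are absolute constants. Thus, no choice of parameters can guarantee even an exponentially small margin. We do not close the gap of $\log\log N$ in the exponent. We prove, however, that the lower bound is tight up to the value of $C$ if and only if graphs with $N$ nodes can consist of $N^{\Omega(1)}$ induced matchings of size $\Omega(N)$.

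Lower bounds on the non-zero partial correlations were introduced as an assumption, called strong faithfulness, by \citet{ZhangSpirtes2003}. The closest earlier work that we know of is \citep{Uhler2013}, where it is shown for several families of acyclic directed graphs that the assumption fails on most of a cube of parameter values. Those are statements about volume, whereas the upper bound in (\ref{eq:main}) holds for every distribution in the model, with no restriction on the parameters. On the side of existence, the results in \citep[Corollary 3]{LnenickaMatus2007} for undirected graphs and in \citep[Corollary 4.1]{Pena2010} for chain graphs say that $\lambda(G)>0$. We use the latter work to show that certain polynomials are non-zero, and then we bound their values.

Our results have three further implications:
\begin{itemize}
\item The decay is controlled by the degree. Every chain graph of maximum degree $\Delta$ has $\lambda(G)\ge(C\Delta)^{-N}$. For undirected graphs we find the exact exponent: When $N$ is large compared with $\Delta$, the worst case is $\Delta^{-N/4}e^{\pm O(N)}$.
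\item The separation criterion is complete for Gaussian distributions, but confirming the dependencies that it predicts may take a superexponential number of observations, whichever distribution in the model generates them.
\item The Gaussian faithfulness theorem and its discrete counterpart \citep{Pena2009} differ quantitatively. Every undirected graph has a strictly positive binary distribution in which all the non-separated pairs have conditional mutual information at least $e^{-O(N)}$. Our examples are undirected, so the same is false for Gaussian distributions.
\end{itemize}

Section \ref{sec:prelim} fixes the notation and collects some tools. Section \ref{sec:param} writes the partial correlations in terms of the parameters of a chain graph. Section \ref{sec:cg} proves (\ref{eq:main}) and the equivalence with the problem on induced matchings. Section \ref{sec:ug} contains the sharper results for undirected graphs, and Section \ref{sec:conc} concludes.

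\section{Preliminaries}\label{sec:prelim}

We mostly follow the terminology of \citet{Pena2010}. Graphs have node set $V=\{1,\ldots,N\}$ unless we say otherwise, and they have no loops or multiple edges. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

A route is a sequence of nodes $v_0,\ldots,v_\ell$, not necessarily distinct, in which consecutive nodes are adjacent. Its step $a$ goes from $v_a$ to $v_{a+1}$, and it is of kind $-$, $\to$ or $\leftarrow$ according to the edge between them. A directed pseudocycle is a route with $v_0=v_\ell$, some step of kind $\to$ and none of kind $\leftarrow$. A chain graph (CG) is a graph without directed pseudocycles, and an undirected graph (UG) is one without directed edges. The degree of a node counts edges of all kinds. A path in an UG is induced if no other edge joins two of its nodes.

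The maximal undirected subroutes of a route are its sections. A collider section is one preceded by a step of kind $\to$ and followed by a step of kind $\leftarrow$. A route is superactive with respect to $Z\subseteq V$ if the sections that meet $Z$ are exactly the collider sections. We call $(i,j,Z)$ a \emph{connection} of a CG $G$ if $i\ne j$, $Z\subseteq V\setminus\{i,j\}$ and some route from $i$ to $j$ is superactive with respect to $Z$. This means that $Z$ does not separate $i$ from $j$. In an UG, it means that some path from $i$ to $j$ avoids $Z$. A CG has at most $N^22^{N-2}\le4^N$ connections.

Let $\mathcal N(G)$ be the set of regular Gaussian distributions that factorize with respect to $G$ \citep{Lauritzen1996}. If $G$ is an UG, these are the ones whose precision matrix $\Omega$ vanishes at all pairs of distinct non-adjacent nodes. We then write $\Omega_e$ for the entry at the edge $e$. The correlation $\rho_{ij\cdot Z}$ of $X_i$ and $X_j$ given $X_Z$ satisfies, with $W=V\setminus Z$,
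\begin{equation}\label{eq:rho}
|\rho_{ij\cdot Z}|=\frac{|\det\Omega_{W\setminus i,W\setminus j}|}{\sqrt{\det\Omega_{W\setminus i,W\setminus i}\,\det\Omega_{W\setminus j,W\setminus j}}},
\end{equation}
because the covariance matrix of $X_W$ given $X_Z$ is $(\Omega_{W,W})^{-1}$. We define
\[
\lambda(G)=\sup_{p\in\mathcal N(G)}\ \min_{(i,j,Z)}|\rho_{ij\cdot Z}|,
\qquad
\varphi(G)=\log\frac1{\lambda(G)},
\]
where the minimum is over the connections of $G$ and is 1 if there are none.

We now turn to induced matchings. A matching in an UG is induced if no other edge joins two of the nodes that it covers. An $(r,t)$-RS graph is an UG whose edges can be partitioned into $t$ induced matchings of $r$ edges each \citep{RuzsaSzemeredi1978}. Its maximum degree is at most $t$. Let
\[
R(N)=\max\{r\log t:\text{ there is an $(r,t)$-RS graph with $N$ nodes}\}.
\]
The function $R$ is non-decreasing, and $R(N)\le N\log N$ because $r\le N/2$ and $t\le N^2$. The next lemma is the construction of \citet{Fischer2002}, with the matching size obtained by \citet{Goel2012}. Appendix A proves it in the form that we need.

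\begin{lemma}\label{lem:rs}
Let $0<\varepsilon\le1/4$, let $t\ge2$ be an integer, and put $d=\lceil2\varepsilon^{-2}\log(2t)\rceil$ and $n_0=2\lceil d/\varepsilon\rceil^d$. For every positive multiple $n$ of $n_0$, there is an $(r,t)$-RS graph with $n$ nodes and $r\ge(1-2\varepsilon)n/4$.
\end{lemma}

\begin{lemma}\label{lem:R}
For large $N$, $R(N)\ge cN\log N/\log\log N$ and $R(4N)\le C\,R(\lfloor N/26\rfloor)$.
\end{lemma}

\begin{proof}
Take $\varepsilon=1/4$ and $t=\lfloor N^{c/\log\log N}\rfloor$ in Lemma \ref{lem:rs}. Then $\log n_0=O(\log t\log\log t)$, so $n_0\le N$ if $c$ is small. Some multiple of $n_0$ lies between $N/2$ and $N$. Hence $R(N)\ge(N/16)\log t$, which gives the first claim.

For the second, take an $(r,t)$-RS graph with $4N$ nodes and divide the nodes into 250 parts as evenly as possible. For large $N$, any two parts together have at most $n=\lfloor N/26\rfloor$ nodes. Let $b=\binom{250}2$. Each matching has at least $r/b$ edges inside the union of some two parts, and the same two parts serve for at least $t/b$ matchings. Keeping $\lceil r/b\rceil$ such edges from each of these matchings shows that $R(n)\ge(r/b)\log(t/b)$. Thus $R(4N)\le bR(n)+2N\log b$, and the last term is $O(R(n))$ by the first claim.
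\end{proof}

We need two analytic tools. Grothendieck's inequality \citep[see][]{AlonNaor2006} states that, for a real $N\times N$ matrix $B$ and Euclidean unit vectors $y_u,z_v$,
\[
\sum_{u,v}B_{u,v}\langle y_u,z_v\rangle\le2\max_{y,z\in\{-1,1\}^N}y^\top Bz .
\]

\begin{remark}\label{rem:groth}
Suppose that $B$ is symmetric with zero diagonal and that the maximum above is at most $s$. Then there are $D_v\ge0$ with $\sum_vD_v\le2s$ such that $B+\operatorname{diag}(D_v)$ is positive semidefinite. Indeed, by semidefinite duality, the least possible $\sum_vD_v$ equals the maximum of $-\sum_{u,v}B_{u,v}\langle y_u,y_v\rangle$ over unit vectors $y_u$. Both programs are strictly feasible, so both optima are attained.
\end{remark}

The second tool is a standard type of estimate for small values of polynomials. Let $\|g\|$ be the largest absolute value of a coefficient of $g$.

\begin{lemma}\label{lem:small}
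Let $g$ be a non-zero real polynomial in $m\le2N$ variables, of degree at most 4 in each. Let $U$ be uniform on $[-1,1]^m$, and put $\delta=2^{-64N}$. Then $|g(U)|\ge\delta\|g\|$ with probability at least $1-16^{-N}$.
\end{lemma}

\begin{proof}
By Markov's inequality, it suffices to prove that $E|g(U)|^{-1/8}\le4^m\|g\|^{-1/8}$. Let $m=1$ and write $g(u)=a\prod_l(u-z_l)$, with at most four complex roots. Then $\|g\|\le|a|\prod_l(1+|z_l|)$. For every complex $z$,
\[
E\left(\frac{1+|z|}{|U-z|}\right)^{1/2}\le2\sqrt3<4 .
\]
To see this, note that the fraction is at most 3 if $|z|\ge2$, and that otherwise we can use $E|U-z|^{-1/2}\le E|U|^{-1/2}=2$. H\"older's inequality now gives the case $m=1$.

For $m>1$, write $g=\sum_ag_a(u_1,\ldots,u_{m-1})u_m^a$ and choose $a$ with $\|g_a\|=\|g\|$. Integrating over $U_m$ first gives $E|g|^{-1/8}\le4E|g_a|^{-1/8}$, and we conclude by induction.
\end{proof}

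\section{Partial correlations in chain graphs}\label{sec:param}

In this section, we put the parameterization of \citet[Section 3]{Pena2010} in matrix form. The mean is irrelevant here. The other parameters are a number $\kappa_v$ for each node and a number $\theta_e$ for each edge. Define $N\times N$ matrices $K$ and $A$ as follows, with all the remaining entries equal to zero:
\begin{itemize}
\item $K_{v,v}=\kappa_v$, and $K_{u,v}=K_{v,u}=\theta_e$ if $e$ is $u-v$.
\item $A_{v,u}=\theta_e$ if $e$ is $u\to v$.
\end{itemize}
By \citet[Lemma 3.1]{Pena2010}, the centered distributions in $\mathcal N(G)$ correspond exactly to the parameter values for which $K$ is positive definite. The distribution is the product, over the components $B$ of the undirected part of $G$, of conditional distributions of $X_B$ given its parents with mean $-(K_{B,B})^{-1}A_{B,V}x$ and precision matrix $K_{B,B}$. Adding up the exponents of these densities gives
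\begin{equation}\label{eq:omega}
\Omega=T^\top K^{-1}T,\qquad\text{where }T=K+A.
\end{equation}

For $Z\subseteq V$, $W=V\setminus Z$ and $i,j\in W$, possibly equal, let
\begin{equation}\label{eq:S}
S(i,j,Z)=\det\begin{pmatrix}K&T_{V,W\setminus j}\\(T_{V,W\setminus i})^\top&0\end{pmatrix}.
\end{equation}
This is an explicit choice of the polynomial in \citep[Lemma 4.3]{Pena2010}.

\begin{remark}\label{rem:entries}
The matrix in (\ref{eq:S}) has order at most $2N$, and each entry is zero or a single parameter. Each $\kappa_v$ fills at most three entries and each $\theta_e$ at most six. Moreover, each parameter occurs in at most four rows, namely rows indexed by its node or by the ends of its edge. Thus $S(i,j,Z)$ is a homogeneous polynomial with integer coefficients, of degree at most $2N$ in total and at most 4 in each parameter.
\end{remark}

\begin{lemma}\label{lem:S}
For every distribution in $\mathcal N(G)$,
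\begin{equation}\label{eq:rhoS}
|\rho_{ij\cdot Z}|=\frac{|S(i,j,Z)|}{\sqrt{|S(i,i,Z)\,S(j,j,Z)|}}.
\end{equation}
If $(i,j,Z)$ is a connection and $\pi$ is a route from $i$ to $j$ that is superactive with respect to $Z$, then $S(i,j,Z)$ has a monomial in which $\theta_e$ occurs only for edges $e$ of $\pi$.
\end{lemma}

\begin{proof}
By (\ref{eq:omega}) and the Schur complement formula, $S(i,j,Z)=\pm\det K\det\Omega_{W\setminus i,W\setminus j}$. So (\ref{eq:rhoS}) follows from (\ref{eq:rho}).

Let $H$ be the CG over $V$ that has only the edges of $\pi$. Then $(i,j,Z)$ is a connection of $H$. By \citet[Lemma 4.5]{Pena2010}, for every connection of a CG some distribution in its model has the corresponding dependence. Hence the polynomial (\ref{eq:S}) of $H$ is non-zero. It is obtained from that of $G$ by setting $\theta_e=0$ for the edges outside $\pi$.
\end{proof}

\section{Strong faithfulness in chain graphs}\label{sec:cg}

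This section contains our two main theorems. They bound the largest value of $\varphi(G)$ from below and from above in terms of $R(N)$.

The first rests on the following idea. In a bipartite graph, positive definiteness makes most of the edges at a node of large degree weak. We arrange that many edge-disjoint sets of such edges can each be threaded into one long induced path. One of these paths must then consist largely of weak edges. We also provide alternative edges along the path, so that a nearly singular precision matrix cannot compensate for the weak ones.

\begin{lemma}\label{lem:example}
Suppose that there is an $(r,t)$-RS graph with $n$ nodes. Let $k\ge2$ be even with $k\log t\le t$, and let $N\ge(k+24)n$. Then there is a bipartite UG $G$ with $N$ nodes and maximum degree at most $\max\{2t,28\}$ such that
\[
\varphi(G)\ge kr\log t-2(k+1)n .
\]
\end{lemma}

\begin{proof}
Let $F$ be the RS graph, with nodes $1,\ldots,n$. The proof has three steps.

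\textbf{Step 1} We construct $G$. Take layer nodes $(x,l)$ for $1\le x\le n$ and $0\le l\le k$. For $1\le l\le k$, join $(x,l-1)$ to $(y,l)$ whenever $x$ and $y$ are adjacent in $F$, and call these the layer edges. Take also hub nodes $s_0,\ldots,s_n$. To \emph{link} two nodes means to add seven new middle nodes, each adjacent to these two and to no other. For every $x$, link $s_{x-1}$ with $s_x$, link $s_{x-1}$ with $(x,0)$, and link $(x,k)$ with $s_x$.

This uses $(k+23)n+1\le N$ nodes, and we leave the rest isolated. The hubs and the even layers form one side of a bipartition. The hubs have degree at most 28, and the layer nodes at most $\max\{2t,t+7\}$. The claimed degree bound follows.

\textbf{Step 2} Given any $p\in\mathcal N(G)$, we select a connection. Rescale the variables so that $\Omega$ has unit diagonal. This does not change the partial correlations. The neighbors of a node $v$ are pairwise non-adjacent, so their block of $\Omega$ is an identity matrix. Taking a Schur complement gives
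\begin{equation}\label{eq:budget}
\sum_{e\ni v}\Omega_e^2<1 .
\end{equation}
Call an edge heavy if $|\Omega_e|>1/2$. By (\ref{eq:budget}), at most three heavy edges meet any node. Hence every link has a middle node with no heavy edge. Fix one in each link.

By (\ref{eq:budget}) again, the sum of $\Omega_e^2$ over the layer edges is at most $(k+1)n/2$. Each layer edge comes from exactly one of the $t$ matchings of $F$. So, for one matching $M$, the set $E_M$ of layer edges that come from it satisfies
\begin{equation}\label{eq:light}
\sum_{e\in E_M}\Omega_e^2\le\frac{(k+1)n}{2t}.
\end{equation}
For a node $x$ matched to $\bar x$ in $M$, the \emph{strand} of $x$ is the path $(x,0),(\bar x,1),(x,2),\ldots,(x,k)$. The $2r$ strands are disjoint, and their edges are in $E_M$. Since $M$ is induced, no other edge of $G$ joins two of their nodes. Call a strand good if it has no heavy edge. By (\ref{eq:light}), the number $g$ of good strands satisfies
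\begin{equation}\label{eq:good}
g\ge2r-2(k+1)n/t .
\end{equation}

Now form a path from $i=s_0$ to $j=s_n$. If $x$ has a good strand, go from $s_{x-1}$ to $(x,0)$, along the strand, and from $(x,k)$ to $s_x$. Otherwise, use the link between $s_{x-1}$ and $s_x$. Cross every link at its fixed middle node. The resulting path $\pi$ is induced and has no heavy edge. Let $Z$ be the set of nodes outside $\pi$. Then $(i,j,Z)$ is a connection.

\textbf{Step 3} We bound $\rho_{ij\cdot Z}$. Let $\pi$ have $\ell$ edges, and order $W=V\setminus Z$ along $\pi$. Then $\Omega_{W,W}$ is tridiagonal, so the numerator in (\ref{eq:rho}) is $\prod_{e\in\pi}|\Omega_e|$. Each matrix in the denominator is tridiagonal of order $\ell$, with unit diagonal and off-diagonal entries at most $1/2$ in absolute value. Its pivots in Gaussian elimination satisfy $d_1=1$ and $d_{a+1}\ge1-1/(4d_a)$, so they are all at least $1/2$. The denominator is therefore at least $2^{-\ell}$, and
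\[
|\rho_{ij\cdot Z}|\le\prod_{e\in\pi}2|\Omega_e| .
\]
Every factor is at most 1, so we may keep only the $gk$ factors from the good strands. We may assume that none is zero. Since $\log(4\Omega_e^2)\le4t\Omega_e^2-\log t$, (\ref{eq:light}) and (\ref{eq:good}) give
\[
\log|\rho_{ij\cdot Z}|\le(k+1)n-\frac{gk}2\log t\le(k+1)n\left(1+\frac{k\log t}t\right)-kr\log t .
\]
The lemma follows because $k\log t\le t$ and $p$ was arbitrary.
\end{proof}

\begin{theorem}\label{the:lower}
For every large $N$, there is a bipartite UG $G$ with $N$ nodes such that $\varphi(G)\ge cR(N)$. In particular, $\lambda(G)\le N^{-cN/\log\log N}$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:example} with $k=2$ to an RS graph that attains $R(n)$ for $n=\lfloor N/26\rfloor$. This is allowed because $2\log t\le t$ for all $t\ge1$. We obtain $\varphi(G)\ge2R(n)-6n$, and both claims follow from Lemma \ref{lem:R}.
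\end{proof}

The second theorem requires three lemmas. The first reduces the construction of a distribution to a choice of weights for the edges. We write $\kappa^\beta\theta^\alpha$ for the monomial $\prod_v\kappa_v^{\beta_v}\prod_e\theta_e^{\alpha_e}$.

\begin{lemma}\label{lem:weights}
Let the edges of a CG $G$ have weights $w_e>0$ with $\sum_ew_e\le4N$. Suppose that, for every connection, $S(i,j,Z)$ has a monomial $\kappa^\beta\theta^\alpha$ with $\sum_e\alpha_e\log(1/w_e)\le h$. Then $\varphi(G)\le h/2+CN$.
\end{lemma}

\begin{proof}
Fix such a monomial for each connection, and let $g(\theta)$ be the coefficient of $\kappa^\beta$ in $S(i,j,Z)$, regarded as a polynomial in $\kappa$. Below, $U_e$ and $U_v$ are independent and uniform on $[-1,1]$, and $\delta=2^{-64N}$.

\textbf{Step 1} We choose the edge parameters. Let $\theta_e=\sqrt{w_e}\,U_e$. For a given connection, condition on the $U_e$ with $\alpha_e=0$. By Remark \ref{rem:entries}, $g$ becomes a polynomial in at most $2N$ of the $U_e$, of degree at most 4 in each. Since $g$ is homogeneous, $\theta^\alpha$ is its only monomial divisible by $\theta^\alpha$. The coefficient of $\prod_eU_e^{\alpha_e}$ is therefore a non-zero integer times $\prod_ew_e^{\alpha_e/2}$, whatever values we conditioned on. By Lemma \ref{lem:small} and a union bound, with probability at least $3/4$,
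\begin{equation}\label{eq:g}
|g(\theta)|\ge\delta e^{-h/2}\quad\text{for all connections.}
\end{equation}

Let $B$ be the matrix $K$ with its diagonal replaced by zeroes. For $y,z\in\{-1,1\}^N$, $y^\top Bz$ is a sum of independent centered terms, one for each undirected edge $e$, bounded by $2\sqrt{w_e}$ in absolute value. By Hoeffding's inequality, it exceeds $10N$ with probability at most $\exp(-100N^2/(8\sum_ew_e))\le e^{-3N}$. Since $4^Ne^{-3N}\le1/4$, we can fix $\theta$ so that (\ref{eq:g}) holds and $y^\top Bz\le10N$ for all $y,z$.

\textbf{Step 2} We choose the node parameters. By Remark \ref{rem:groth}, there are $D_v\ge0$ with $\sum_vD_v\le20N$ such that $B+\operatorname{diag}(D_v)$ is positive semidefinite. Let $\kappa_v=D_v+2+U_v$. Then $K$ is positive definite, so the parameters define a distribution in $\mathcal N(G)$.

For a given connection, let $f$ be $S(i,j,Z)$ as a polynomial in the $U_v$. Substituting $U_v=\kappa_v-D_v-2$ in $f$ and extracting the coefficient of $\kappa^\beta$ returns $g(\theta)$. Therefore
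\[
|g(\theta)|\le\|f\|\prod_v\sum_{a=0}^4(D_v+3)^a\le\|f\|\prod_v(D_v+4)^4\le24^{4N}\|f\|,
\]
where the last step is the inequality of arithmetic and geometric means. By Lemma \ref{lem:small} and another union bound, we can fix the $U_v$ so that
\[
|S(i,j,Z)|\ge\delta^2\,24^{-4N}e^{-h/2}\quad\text{for all connections.}
\]

\textbf{Step 3} We bound the denominator in (\ref{eq:rhoS}). We have $\sum_v\kappa_v\le23N$ and $\sum_e\theta_e^2\le4N$. By Remark \ref{rem:entries} and the Cauchy-Schwarz inequality, the Euclidean norms of the rows of any matrix in (\ref{eq:S}) add up to at most $69N+\sqrt{2N\cdot24N}\le76N$. Hadamard's inequality and $x\le e^x$ show that $|S(i,i,Z)|$ and $|S(j,j,Z)|$ are at most $e^{76N}$. Hence $|\rho_{ij\cdot Z}|\ge e^{-h/2-CN}$ for all connections.
\end{proof}

To choose the weights, we show that a suitable superactive route splits into a bounded number of induced matchings. Let $F_G$ be the UG with four nodes $v^1,v^2,v^3,v^4$ for each $v\in V$ and the following edges. Each edge $u-v$ of $G$ is \emph{represented} by the two edges $u^1-v^2$ and $v^1-u^2$. Each edge $u\to v$ of $G$ is represented by $u^3-v^4$.

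\begin{lemma}\label{lem:route}
For every connection $(i,j,Z)$ of a CG $G$, there are a route from $i$ to $j$ that is superactive with respect to $Z$, and at most 28 induced matchings of $F_G$, such that each edge of the route is represented in one of the matchings.
\end{lemma}

\begin{proof}
\textbf{Step 1} We describe superactive routes by local rules, as in the state graph of \citet[Appendix B]{KookMogensen2026}. Position $a$ of a route $v_0,\ldots,v_\ell$ is in state 1 if its section is not preceded by a step of kind $\to$. Otherwise, it is in state 3 if the section has met $Z$ at or before position $a$, and in state 2 if it has not. The following are immediate from the definitions:
\begin{itemize}
\item[R1.] Position 0 is in state 1. A step of kind $\leftarrow$ leads to state 1. A step of kind $\to$ leads to state 3 if it ends in $Z$, and to state 2 otherwise. A step of kind $-$ keeps the state, except that it changes 2 to 3 if it ends in $Z$.
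\item[R2.] The route is superactive iff every node visited in state 1 is outside $Z$, no step of kind $\leftarrow$ starts in state 2, no step of kind $\to$ starts in state 3, and the last state is not 3.
\end{itemize}
Nodes visited in state 2 are always outside $Z$. Call a step from state 3 to state 1 a \emph{turn}. A superactive route has one turn for each collider section.

Among the superactive routes from $i$ to $j$ with the fewest collider sections, take a shortest one, $v_0,\ldots,v_\ell$. The \emph{type} of a step consists of its kind, its initial state and its final state. There are four types of kind $-$, with states $(1,1),(2,2),(2,3),(3,3)$, and four of kind $\to$, with states $(1,2),(1,3),(2,2),(2,3)$.

\textbf{Step 2} Let the steps $a<b$ have the same type. We claim that $G$ allows no step of their kind from $v_a$ to $v_{b+1}$. Otherwise, consider the route $v_0,\ldots,v_a,v_{b+1},\ldots,v_\ell$. The new step has the same kind, initial state and final node as step $b$. By R1, it has the same type, and the later states are unchanged. By R2, the new route is superactive. It is shorter and has no more turns, a contradiction. The claim also implies that $v_a\ne v_b$ and $v_{a+1}\ne v_{b+1}$.

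\textbf{Step 3} Divide the steps $a$ of kind $-$ into 12 classes, by type and by $a$ modulo 3. We show that the edges $v_a^1-v_{a+1}^2$ of a class form an induced matching. By Step 2, it only remains to exclude an edge $v_{a+1}-v_b$ for $a<b$ in the class.

If there is one, consider the route $v_0,\ldots,v_{a+1},v_b,v_{b+1},\ldots,v_\ell$. It is shorter because $b\ge a+3$. If the states of the type are $(s,s)$, then the new route reaches $v_b$ in state $s$, as before. If they are $(2,3)$, then it reaches $v_b$ in state 3 and next $v_{b+1}$ in state 3, the latter as before. In both cases, it is superactive and has no more turns, a contradiction.

\textbf{Step 4} Divide the steps of kind $\to$ into 8 classes, by type and by the parity of the number of earlier turns. We show that the edges $v_a^3-v_{a+1}^4$ of a class form an induced matching. By Step 2, it only remains to exclude an edge $v_b\to v_{a+1}$ for $a<b$ in the class.

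Suppose that there is one. Since $G$ has no directed pseudocycle, one of the steps $a+1,\ldots,b-1$ is of kind $\leftarrow$. By R1 and R2, the first such step is a turn. By parity, at least two of these steps are turns. Let $m\ge a+1$ be the first position in state 3 from position $a+1$ on. It comes no later than the start of the first of these turns. Thus the subroute $v_{a+1},\ldots,v_m$ has no step of kind $\leftarrow$, and its positions before $m$ are in state 2. Consider the route
\[
v_0,\ldots,v_{a+1},\ldots,v_m,\ldots,v_{a+1},\,v_b,\,v_{b+1},\ldots,v_\ell,
\]
which retraces this subroute backwards and then takes the step $v_{a+1}\leftarrow v_b$. If $m=a+1$, there is nothing to retrace. The new steps start from state 3, are of kinds $-$ and $\leftarrow$, and all end outside $Z$. The last is of kind $\leftarrow$. So they obey R2, contain exactly one turn, and reach $v_b$ in state 1. The step $v_b\to v_{b+1}$ then leads to the same state as before. We have found a superactive route with fewer turns, a contradiction.

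Finally, the reversed route has the same minimality property among the routes from $j$ to $i$. Applying Steps 2 and 4 to it covers the steps of kind $\leftarrow$ with 8 more matchings.
\end{proof}

\begin{lemma}\label{lem:greedy}
The edges of any UG $F$ with $n\ge3$ nodes have weights $w_e\in(0,1]$ such that $\sum_ew_e\le n$ and, for every induced matching $M$ of $F$,
\[
\sum_{e\in M}\log\frac1{w_e}\le2R(n)\left(1+\log\frac{2n\log n}{R(n)}\right).
\]
\end{lemma}

\begin{proof}
Partition the edges into $M_1,M_2,\ldots$, where $M_l$ is a largest induced matching of $F$ that uses no edge of $M_1,\ldots,M_{l-1}$. The sizes are non-increasing. Give the edges in $M_l$ the index $l$ and the weight $l^{-2}$. The total weight is at most $(n/2)\sum_ll^{-2}\le n$.

List the edges of $M$ by non-increasing index, and let the $a$-th have index $l$. The first $a$ edges form an induced matching that was available when $M_l$ was chosen. So each of $M_1,\ldots,M_l$ has at least $a$ edges, and keeping $a$ edges of each gives an $(a,l)$-RS graph. Hence $\log l\le R(n)/a$. Since also $l\le n^2$,
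\[
\sum_{e\in M}\log\frac1{w_e}\le2\int_0^n\min\left\{2\log n,\frac{R(n)}a\right\}da,
\]
and the right-hand side equals the claimed bound.
\end{proof}

\begin{theorem}\label{the:upper}
Let $G$ be a CG with $N$ nodes and maximum degree at most $\Delta$, where $\Delta\ge1$. Then $\varphi(G)\le N\log\Delta+CN$. Moreover, if $N$ is large,
\[
\varphi(G)\le C\,R(N)\log\frac{2N\log N}{R(N)} .
\]
\end{theorem}

\begin{proof}
For the first claim, let $w_e=1/\Delta$ for all $e$. The total weight is at most $N/2$. For every connection, $S(i,j,Z)$ is non-zero by Lemma \ref{lem:S} and has degree at most $2N$. So Lemma \ref{lem:weights} applies with $h=2N\log\Delta$.

For the second, apply Lemma \ref{lem:greedy} to $F_G$, and give each edge of $G$ the largest weight of an edge that represents it. These weights are at most 1 and add up to at most $4N$. For a connection, take the route in Lemma \ref{lem:route} and the monomial that Lemma \ref{lem:S} provides for it. The monomial involves only edges of the route, each with exponent at most 4. So Lemma \ref{lem:weights} applies with
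\[
h=4\cdot28\cdot2R(4N)\left(1+\log\frac{8N\log(4N)}{R(4N)}\right).
\]
The claim follows because, for large $N$, $N\le R(N)\le N\log N$ and $R(N)\le R(4N)\le CR(N)$ by Lemma \ref{lem:R}.
\end{proof}

The next corollary combines the two theorems.

\begin{corollary}\label{co:main}
Let $\Phi(N)$ be the maximum of $\varphi(G)$ over the CGs with $N$ nodes. For large $N$,
\[
\frac{cN\log N}{\log\log N}\le\Phi(N)\le N\log N+CN
\quad\text{and}\quad
c\le\frac{\Phi(N)}{R(N)}\le C\log\log\log N .
\]
Furthermore, the following statements are equivalent:
\begin{enumerate}
\item There is $a>0$ such that, for all large $N$, some CG with $N$ nodes has $\lambda(G)\le N^{-aN}$.
\item Statement 1 holds for bipartite UGs.
\item There is $a>0$ such that, for all large $N$, some $(r,t)$-RS graph with $N$ nodes has $r\ge aN$ and $t\ge N^a$.
\end{enumerate}
\end{corollary}

\begin{proof}
The inequalities follow from Theorems \ref{the:lower} and \ref{the:upper} and Lemma \ref{lem:R}. Let $x_N=R(N)/(N\log N)$. Since $r\le N/2$ and $\log t\le2\log N$ in every RS graph, Statement 3 holds iff $x_N$ is bounded away from zero for large $N$. So Statement 3 implies Statement 2 by Theorem \ref{the:lower}, and Statement 2 implies Statement 1. By Theorem \ref{the:upper}, Statement 1 implies that $x_N\log(2/x_N)$ is bounded away from zero, and hence so is $x_N$.
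\end{proof}

\section{Strong faithfulness in undirected graphs}\label{sec:ug}

For UGs, the lemmas above determine the dependence on the degree exactly. The constant $1/4$ below reflects the threshold $r=n/4$ for RS graphs with many matchings \citep[Theorem 1.2]{Fox2017}.

\begin{theorem}\label{the:degree}
Let $\Delta\ge2$. Every UG $G$ with $N$ nodes and maximum degree at most $\Delta$ satisfies $\varphi(G)\le\frac14N\log\Delta+CN$. If $\log N\ge(\log\Delta)^4$, then some such UG satisfies $\varphi(G)\ge\frac14N\log\Delta-CN$.
\end{theorem}

\begin{proof}
We start with the first claim, and assume that $G$ has an edge. Given a connection, let $\pi$ be a shortest path from $i$ to $j$ that avoids $Z$. It is induced. Set $\theta_e=0$ outside $\pi$. Since $\Omega=K$ for an UG, $S(i,j,Z)$ becomes
\[
\pm\det K\prod_{e\in\pi}\theta_e\prod_{v\notin Z,\ v\notin\pi}\kappa_v .
\]
As $\det K$ contains the monomial $\prod_v\kappa_v$, the polynomial $S(i,j,Z)$ has a monomial whose edge part is $\prod_{e\in\pi}\theta_e$. By Lemma \ref{lem:weights}, it suffices to find $w$ in the compact convex set $\mathcal W=\{w:w_e\ge1/\Delta,\ \sum_ew_e\le2N\}$ such that
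\begin{equation}\label{eq:path}
\sum_{e\in\pi}\log\frac1{w_e}\le\frac N2\log\Delta+N\quad\text{for all induced paths $\pi$.}
\end{equation}
The left-hand side is continuous and convex in $w$. By the minimax theorem \citep{Sion1958}, it is enough to find, for each probability distribution on the induced paths, some $w\in\mathcal W$ for which (\ref{eq:path}) holds in expectation.

Let $q_v$ and $m_e$ be the probabilities that the random path contains the node $v$ and the edge $e$. Then $\sum_{e\ni v}m_e\le2q_v$ and $\sum_em_e\le N$. An induced path contains the edge $e=u-v$ whenever it contains $u$ and $v$, so $q_u+q_v\le1+m_e$. Summing only over the edges with $m_e>0$, here and below, we obtain
\[
2N\ge\sum_{e=u-v}m_e\left(\frac1{q_u}+\frac1{q_v}\right)\ge\sum_e\frac{4m_e}{1+m_e}.
\]
Let $w_e=m_e+1/\Delta$ for every edge. Then $w\in\mathcal W$, and
\[
\sum_em_e\log\frac1{w_e}\le\sum_e\frac{m_e}{1+m_e}\log\Delta+\sum_e\frac{m_e^2}{1+m_e}\log\frac1{m_e}\le\frac N2\log\Delta+N,
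\]
because $m_e\log(1/m_e)\le1$. This proves the first claim.

For the second claim, we may assume that $\Delta$ exceeds an absolute constant, since $\varphi(G)\ge0$. Let $t=\lfloor\Delta/2\rfloor$, $\varepsilon=1/\log t$ and $k=2\lceil\log t\rceil$, so that $k\log t\le t$. In Lemma \ref{lem:rs}, $\log n_0=O((\log\Delta)^3\log\log\Delta)$, and thus $k^2n_0\le N$. Let $n$ be the largest multiple of $n_0$ with $(k+24)n\le N$. Then $kn\ge(1-25/k)N$. Lemmas \ref{lem:rs} and \ref{lem:example} give an UG of maximum degree at most $\Delta$ with
\[
\varphi(G)\ge\frac N4\left(1-\frac{25}k\right)\left(1-\frac2{\log t}\right)\log t-2N\ge\frac N4\log\Delta-CN.\qedhere
\]
\end{proof}

We now restate Theorem \ref{the:lower} in terms of the conditional mutual information $I_p(X_i;X_j\mid X_Z)$, which also makes sense for discrete distributions.

\begin{corollary}\label{co:test}
Let $N$ be large and let $G$ be the UG in Theorem \ref{the:lower}. Every $p\in\mathcal N(G)$ has a connection with $I_p(X_i;X_j\mid X_Z)\le N^{-cN/\log\log N}$. Moreover, there is a regular Gaussian distribution $q$, in which $X_i$ and $X_j$ are independent given $X_Z$, such that any test of $q$ against $p$ with both error probabilities at most $1/3$ needs at least $N^{cN/\log\log N}$ independent observations.
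\end{corollary}

\begin{proof}
Take a connection with $|\rho_{ij\cdot Z}|\le\lambda(G)$. Its conditional mutual information is $-\frac12\log(1-\rho_{ij\cdot Z}^2)\le\lambda(G)^2$. Let $q$ result from replacing $p(x_i,x_j\mid x_Z)$ by $p(x_i\mid x_Z)p(x_j\mid x_Z)$, while keeping $p(x_Z)$ and the conditional distribution of the other variables. The Kullback-Leibler divergence $D(p\,\|\,q)$ equals this conditional mutual information. A test with $m$ observations needs total variation distance at least $1/3$, so $m\lambda(G)^2\ge2/9$ by Pinsker's inequality.
\end{proof}

The distribution $q$ need not be in $\mathcal N(G)$, and the set $Z$ is large. Thus the corollary concerns testing a given independence. It is not a lower bound for learning $G$. Our last result shows that the same graphs behave differently for binary variables.

\begin{theorem}\label{the:binary}
For every UG $G$ with $N$ nodes, there is a strictly positive distribution $p$ on $\{0,1\}^N$ that factorizes with respect to $G$ and has $I_p(X_i;X_j\mid X_Z)\ge e^{-CN}$ for all connections.
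\end{theorem}

\begin{proof}
Let $p(x)$ be proportional to $\psi(x)=\prod_va_v^{x_v}\prod_{u-v}\eta^{x_ux_v}$. We first take $\eta=0$, with $0^0=1$, which is the hard-core model. For a connection, let $P$ be the $2\times2$ matrix whose entry $(y,z)$ is the sum of $\psi(x)$ over the $x$ with $x_i=y$, $x_j=z$ and $x_Z=0$. Then $\det P$ is an integer polynomial of degree at most 2 in each $a_v$.

This polynomial is non-zero. To see this, take an induced path $v_0,\ldots,v_\ell$ from $i$ to $j$ that avoids $Z$, and set $a_v=0$ outside it. Then
\[
P=E_0JE_1J\cdots JE_\ell,\qquad\text{where }
E_l=\begin{pmatrix}1&0\\0&a_{v_l}\end{pmatrix},\quad
J=\begin{pmatrix}1&1\\1&0\end{pmatrix},
\]
so $\det P=\pm\prod_la_{v_l}$.

Now let $a_v=2+U_v$. As a polynomial in the $U_v$, $\det P$ is still non-zero with integer coefficients. By Lemma \ref{lem:small} and a union bound, some $a\in[1,3]^N$ has $|\det P|\ge\delta$ for all connections. For this $a$, $\sum_x\psi(x)\le4^N$. Let $s=p(X_Z=0)\in(0,1]$. The table of $(X_i,X_j)$ given $X_Z=0$ has a determinant $\gamma$ with $|\gamma|\ge\delta16^{-N}/s^2$. Each cell of this table differs from the product of its margins by $\pm\gamma$. By Pinsker's inequality,
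\[
I_p(X_i;X_j\mid X_Z)\ge8s\gamma^2\ge8\delta^216^{-2N}.
\]
By continuity, half of this bound holds for all connections when $\eta>0$ is small enough. Then $p$ is strictly positive.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined, up to a factor $\log\log N$ in the exponent, the largest margin of faithfulness that regular Gaussian distributions can guarantee on all chain graphs with $N$ nodes. In relation to earlier work,
\begin{itemize}
\item the existence results of \citet{LnenickaMatus2007} and \citet{Pena2010} hold with the margins $\Delta^{-N/4}e^{-O(N)}$ and $\Delta^{-N}e^{-O(N)}$, respectively, but neither holds with a margin $e^{-O(N)}$, and
\item the failure of strong faithfulness, which \citet{Uhler2013} found for most parameter values of some directed models, occurs in some undirected models for all parameter values and at a superexponentially small level.
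\end{itemize}

We have not settled two questions:
\begin{itemize}
\item Whether the factor $\log\log N$ can be removed. By Corollary \ref{co:main}, this is equivalent to a case of the problem on induced matchings of linear size discussed in \citep[Section 5]{Fox2017}. Any better lower bound on $R(N)$ carries over through Theorem \ref{the:lower}.
\item Whether directed edges change the constant in Theorem \ref{the:degree}. For chain graphs, our results place the optimal coefficient of $N\log\Delta$ between $1/4$ and 1.
\end{itemize}

\section*{Appendix A}

We prove Lemma \ref{lem:rs}, following the ideas of \citet{Fischer2002} and \citet{Goel2012}. It suffices to treat $n=n_0$, because disjoint copies of the graph give the multiples of $n_0$.

By Hoeffding's inequality, a uniformly random vector in $\{-1,1\}^d$ has inner product exceeding $\varepsilon d$ in absolute value with a given such vector with probability at most $2e^{-\varepsilon^2d/2}\le1/t$. So we can choose, one at a time, $t$ vectors in $\{-1,1\}^d$ whose pairwise inner products are at most $b=\lfloor\varepsilon d\rfloor$ in absolute value.

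Let $m=\lceil d/\varepsilon\rceil$ and $Q=\{1,\ldots,m\}^d$. The nodes are a left and a right copy of $Q$. For each chosen vector $a$, there are $(m-1)^d\ge(1-\varepsilon)m^d$ points $x\in Q$ with $x+a\in Q$. By averaging, some window of $d-b$ cyclically consecutive residues modulo $2d$ contains $\langle x,a\rangle$ for at least a fraction $(1-\varepsilon)/2$ of them. Select $r=\lceil(1-2\varepsilon)m^d/2\rceil$ of these points. Let $M_a$ join the left copy of each selected $x$ to the right copy of $x+a$. The matchings $M_a$ are edge-disjoint, and the graph is their union.

Suppose that $M_a$ is not induced. Then there are distinct selected points $x,y$ such that the left copy of $x$ is adjacent to the right copy of $y+a$. So $y+a-x$ is a chosen vector $a'\ne a$, and
\[
\langle a',a\rangle=d+\langle y,a\rangle-\langle x,a\rangle .
\]
By the choice of the window, the right-hand side is congruent modulo $2d$ to an integer between $b+1$ and $2d-b-1$. This contradicts $|\langle a',a\rangle|\le b$.

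\end{document}
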